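# Hyperparametric Robust Influence Maximization by Independent Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalimeris, Kaplun, and Singer showed that, when the edge probabilities of a social network depend on a low-dimensional hyperparameter, one can efficiently find logarithmically many seed sets whose average influence is nearly $1-1/e$ times the robust optimum for every value of that hyperparameter. Their proof runs the greedy algorithm inside multiplicative weight updates. We give a proof that uses neither: one linear program produces a distribution over nodes, and all seeds are drawn from it independently. The analysis consists of a coupling, Hoeffding's inequality, and an inequality in one real variable. We also show that the additive error in the original theorem has to be read as a fraction of the network.

## 1 Introduction

This paper gives a simpler proof that influence can be maximized robustly in hyperparametric diffusion models. In the problem posed by Kempe, Kleinberg, and Tardos (2003), we choose a set $S$ of $k$ seeds in a network of $n$ nodes so that a random cascade from $S$ reaches as many nodes as possible. In a hyperparametric model, an unknown vector $\theta\in\Theta$ determines the edge probabilities, and hence the expected reach $f_\theta(S)$. The robust benchmark is

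$$\mathrm{OPT}=\max_{S:|S|\le k}\ \min_{\theta\in\Theta}f_\theta(S).$$

The main theorem of Kalimeris, Kaplun, and Singer (2019, Theorem 1), henceforth KKS, approximates this benchmark by a uniform distribution over few seed sets.

### 1.1 Robustness via game dynamics

The algorithm of KKS, called HIRO, covers $\Theta$ with random points and then simulates a repeated game. An adversary reweights the points by multiplicative weight updates (MWU), and the greedy algorithm answers each weighting. This scheme is due to Krause et al. (2011) and Chen et al. (2017). Its analysis combines the submodularity of influence, the greedy bound of Nemhauser et al. (1978), and a regret bound. It is the only earlier route to the theorem that we know, and the extension to dynamic networks by Saha et al. (2025) also follows it.

### 1.2 Robustness via relaxation

Influence is a coverage function, and coverage has a classical linear relaxation (Goemans & Williamson, 1994; Ageev & Sviridenko, 2004). Karimi et al. (2017) apply this relaxation to a single influence function.

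The work closest to ours is that of Becker et al. (2021) on fairness across communities. They solve a max-min version of the relaxation and select nodes independently, meeting the budget in expectation. For general distributions over seed sets they return to MWU. Their linear program suggests the following question:

*Can every seed in a robust solution be drawn from one fixed distribution over nodes?*

### 1.3 Main result

It can, and this gives the guarantee of KKS (Theorem 1). We keep the class of models, the factor $1-1/e$, the bound on the number $T$ of seed sets, and the polynomial running time. The two proofs compare as follows.

| Task | Earlier proof | This proof |
|---|---|---|
| The factor $1-1/e$ | Submodularity and induction over greedy steps | One scalar inequality |
| The worst case over models | A regret bound, by induction over rounds | A minimum in the objective |
| Few seed sets | Balancing the learning rate against the number of rounds | Hoeffding's inequality |
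| Infinitely many models | A random cover | A grid |

No seed depends on earlier seeds, so both inductions disappear. In addition, $T$ no longer depends on the failure probability, and we need no oracle for $f_\theta$.

The tools are known, and our contribution is the observation that they suffice. Besides the relaxation above, we use the reverse reachable sets of Borgs et al. (2014) and the sampling of mixed strategies of Althöfer (1994) and Lipton & Young (1994). Wilder (2018) used such sampling, including keeping the best of several batches, for robust submodular optimization.

**The scale of the error.** KKS write the additive error as $2\epsilon$. They derive it from a theorem of Chen et al. (2017) about functions with values in $[0,1]$, so their argument applies to $f_\theta/n$, and we state Theorem 1 on that scale. An error of $2\epsilon$ *nodes* follows in polynomial time with about $n^2$ times as many sets. With the error counted in nodes and $T$ unchanged, the printed statement is false (Proposition 1).

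**The algorithm.** The simplification comes from replacing HIRO with a different algorithm. For completeness, Appendix A.2 also proves the guarantee for HIRO itself. That proof is the known one, and we claim no simplification there.

### 1.4 Paper organization

Section 2 fixes the model. The whole proof is in Section 3, which passes to a finite instance, and Section 4, which solves it. Section 5 justifies the scale of the error and is not used in the proof.

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m\ge1$ edges. Let $1\le k\le n$ and $\epsilon,\delta\in(0,1)$, and write $\alpha=1-1/\mathrm e$.

**The Independent Cascade model.** We use the live-edge description of Kempe et al. (2003). Each edge $e$ is *live* with probability $p_e$, independently of the others. The influence of $S$ is the expected number of nodes reachable from $S$ along live edges, including $S$ itself.

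**Stable hyperparametric models.** Each edge has a feature vector $x_e\in[-1,1]^d$. The hyperparameter ranges over $\Theta=[-B,B]^d$, where $B$ and $d$ are constants, and $p_e(\theta)=h(\theta^\top x_e)\in[0,1]$. Following KKS, we assume that the model is *stable*:

$$|p_e(\theta)-p_e(\theta')|\le\|\theta-\theta'\|_1\qquad\text{for all }e\in E,\ \theta,\theta'\in\Theta.$$

As usual, we assume that the live edges for a given $\theta$ can be sampled in polynomial time.

**The robust objective.** Let $f_\theta$ be the influence function under $\theta$, and put

$$g_\theta=f_\theta/n,\qquad \tau=\mathrm{OPT}/n.$$

Fix an optimal set $S^\star$, so that $g_\theta(S^\star)\ge\tau$ for all $\theta$. Adding seeds never lowers influence, so we may assume $|S^\star|=k$.

**Concentration.** We use the inequality of Hoeffding (1963). If $\bar X$ is the average of $N$ independent $[0,1]$-valued variables with mean $\mu$, and $a>0$, then each of the events $\bar X\ge\mu+a$ and $\bar X\le\mu-a$ has probability at most $\exp(-2Na^2)$.

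## 3 Robust Optimization on a Finite Instance

In this section we replace the family $\{g_\theta\}$ by a polynomial-size table of subsets of $V$.

### 3.1 One coupling for all hyperparameters

Draw a uniform node $v\in V$ and uniform numbers $U_e\in[0,1]$, all independently. Call $e$ live under $\theta$ if $U_e\le p_e(\theta)$. Let $R_\theta$ be the set of nodes that reach $v$ along these edges. A seed set reaches $v$ exactly when it meets $R_\theta$, so

$$g_\theta(S)=\mathbb P[S\cap R_\theta\ne\emptyset].\tag{1}$$

This standard coupling gives the Lipschitz bound of KKS, which goes back to Chen et al. (2016).

**Lemma 1.** *For all $S\subseteq V$ and $\theta,\theta'\in\Theta$, we have $|g_\theta(S)-g_{\theta'}(S)|\le m\|\theta-\theta'\|_1$.*

*Proof.* The sets $R_\theta$ and $R_{\theta'}$ are equal unless some $U_e$ falls between $p_e(\theta)$ and $p_e(\theta')$. By stability and a union bound, this has probability at most $m\|\theta-\theta'\|_1$. ∎

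### 3.2 Covering $\Theta$ with a grid

Set

$$s=\Big\lceil\frac{4Bdm}{\epsilon}\Big\rceil,\qquad l=s^d,\qquad N=\Big\lceil\frac{8}{\epsilon^2}\ln\frac{2^{n+2}\,l}{\delta}\Big\rceil.$$

Cut $\Theta$ into $l$ equal cubes $C_1,\dots,C_l$ with centers $\gamma_1,\dots,\gamma_l$. For each $i$, draw $N$ independent copies $R_{i1},\dots,R_{iN}$ of $R_{\gamma_i}$. Let $\hat g_i(S)$ be the fraction of these copies that meet $S$.

**Lemma 2.** *With probability at least $1-\delta/2$,*

$$|g_\theta(S)-\hat g_i(S)|\le\epsilon/2\qquad\text{for all }i\in[l],\ \theta\in C_i,\ S\subseteq V.\tag{2}$$

*Proof.* For $\theta\in C_i$ we have $\|\theta-\gamma_i\|_1\le Bd/s$, so Lemma 1 gives $|g_\theta(S)-g_{\gamma_i}(S)|\le\epsilon/4$. By (1) and Hoeffding's inequality, the event $|g_{\gamma_i}(S)-\hat g_i(S)|>\epsilon/4$ has probability at most $2\exp(-N\epsilon^2/8)\le\delta/(2^{n+1}l)$. A union bound over the $2^nl$ pairs $(S,i)$ finishes the proof. ∎

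## 4 Reducing Discrete RO to a Linear Program

Fix the table $(R_{ij})$. For a probability distribution $q$ on $V$, write $q(R)=\sum_{v\in R}q(v)$ and define

$$F(q)=\min_{i\in[l]}\ \frac1N\sum_{j=1}^N\min\{1,\ k\,q(R_{ij})\}.$$

Maximizing $F$ is a linear program: maximize $z$ over distributions $q$ and numbers $y_{ij},z$, subject to

$$y_{ij}\le1,\qquad y_{ij}\le k\,q(R_{ij}),\qquad z\le\frac1N\sum_j y_{ij}\qquad\text{for all }i,j.$$

The next lemma rounds $q$. The rounding does not depend on $i$, so it serves all the models at once.

**Lemma 3.** *Let $S$ be the set of nodes seen in $k$ independent draws from $q$. Then $\mathbb E[\hat g_i(S)]\ge\alpha F(q)$ for every $i\in[l]$.*

*Proof.* Fix $R\subseteq V$ and put $x=k\,q(R)$. Then

$$\mathbb P[S\cap R\ne\emptyset]=1-(1-x/k)^k\ \ge\ 1-\mathrm e^{-x}\ \ge\ \alpha\min\{1,x\}.$$

The last step holds because $1-\mathrm e^{-x}$ is concave and increasing, with value $0$ at $x=0$ and $\alpha$ at $x=1$. Now average over $R=R_{i1},\dots,R_{iN}$. ∎

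**The algorithm.** Let $T=\lceil 2\epsilon^{-2}\ln(2l)\rceil$.

> **Algorithm 1: Independent rounding**
>
> 1. Sample the table $(R_{ij})$.
> 2. Find a distribution $q$ that maximizes $F$. An additive error of $\epsilon/2$ is allowed.
> 3. Draw a *batch* of $T$ independent sets $S_1,\dots,S_T$, each formed by $k$ independent draws from $q$. Its *score* is $\min_i\frac1T\sum_t\hat g_i(S_t)$.
> 4. Perform step 3 independently $\lceil\log_2(2/\delta)\rceil$ times, and return the uniform distribution over the batch with the highest score.

**Theorem 1.** *For every stable model, Algorithm 1 runs in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$. It returns the uniform distribution $\mathcal U$ over*

$$T=O\Big(\frac{d\log(dn/\epsilon)}{\epsilon^2}\Big)=\tilde O\Big(\frac{d\log n}{\epsilon^2}\Big)$$

*sets of size at most $k$, and with probability at least $1-\delta$,*

$$\min_{\theta\in\Theta}\ \mathbb E_{S\sim\mathcal U}[g_\theta(S)]\ \ge\ \Big(1-\frac1{\mathrm e}\Big)\max_{S:|S|\le k}\ \min_{\theta\in\Theta}g_\theta(S)-2\epsilon.$$

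*Proof.* By Lemma 2, the table satisfies (2) with probability at least $1-\delta/2$. Fix such a table.

If $q^\star$ is uniform on $S^\star$, then $\min\{1,k\,q^\star(R)\}$ is the indicator that $S^\star$ meets $R$. Hence $F(q^\star)=\min_i\hat g_i(S^\star)\ge\tau-\epsilon/2$, and step 2 yields $F(q)\ge\tau-\epsilon$.

By Lemma 3, Hoeffding's inequality, and a union bound over $i$, a batch scores below $\alpha F(q)-\epsilon/2$ with probability at most $l\exp(-T\epsilon^2/2)\le1/2$. The best batch therefore scores at least this much with probability at least $1-\delta/2$. In that case, for every $i$ and every $\theta\in C_i$,

$$\frac1T\sum_t g_\theta(S_t)\ \ge\ \frac1T\sum_t\hat g_i(S_t)-\frac\epsilon2\ \ge\ \alpha F(q)-\epsilon\ \ge\ \alpha\tau-2\epsilon.$$

Since $m\le n^2$ and $B,d$ are constants, $T$ has the stated order, and $l$ and $N$ are polynomial. Step 2 is a rational linear program of polynomial size, so it can be solved in polynomial time (Khachiyan, 1979). ∎

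The solver is used only for the running time, and even there it is dispensable: Appendix A.1 carries out step 2 by an elementary method. Running the algorithm with $\epsilon/n$ in place of $\epsilon$ gives the same inequality for $f_\theta$, with an error of $2\epsilon$ nodes, still in polynomial time.

The bi-criteria guarantee of KKS follows because influence is monotone.

**Corollary 1.** *The set $\hat S=S_1\cup\dots\cup S_T$ has at most $kT$ nodes, and $\min_\theta g_\theta(\hat S)\ge\alpha\tau-2\epsilon$ with probability at least $1-\delta$.*

## 5 Lower Bound

In this section we explain why Theorem 1 is stated for $g_\theta$. An error of $2\epsilon$ nodes is out of reach for HIRO with polylogarithmically many sets. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it is also out of reach for every efficient algorithm with $O(\log n)$ sets.

Both results use the stable model with $d=2$, $B=1$, and $h(z)=\min\{1,\max\{0,1+z\}\}$. Here an edge is surely live whenever $\theta^\top x_e\ge0$, and in particular when $x_e=0$. Given $L\ge2$, let

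$$b_0=b_L=(0,0),\qquad b_j=(-j/L,\ 1)\quad\text{for }0<j<L.$$

For $i\in[L]$, a *path of type $i$* is a directed path whose edges have features $b_{i-1}$ and $-b_i$ alternately. Put $\theta^{(i)}=(1,(i-\frac12)/L)$.

**Lemma 4.** *(a) For every $\theta$ there is a type whose edges are all surely live. (b) Under $\theta^{(i)}$, a node on a path of type $j\ne i$ reaches at most $4L$ nodes of that path in expectation.*

*Proof.* For (a), take the least $i\ge1$ with $\theta^\top b_i\le0$, which exists because $b_L=0$. Then $\theta^\top b_{i-1}\ge0$ and $\theta^\top(-b_i)\ge0$.

For (b), consider the feature $-b_j$ if $j<i$, and $b_{j-1}$ if $j>i$. Its inner product with $\theta^{(i)}$ is at most $-1/(2L)$. So every second edge is live with probability at most $1-1/(2L)$, and the expected reach is at most $\sum_{r\ge0}(1-\frac1{2L})^{\lfloor r/2\rfloor}=4L$. ∎

In each round, HIRO runs the greedy algorithm on a convex combination of functions $f_\theta$. We need no other fact about it.

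**Proposition 1.** *For each $L\ge2$ there is an instance with $k=1$ and $n=9L^4+8L^2$ on which every run of HIRO with $T<L$ rounds, for any sample and any learning rate, satisfies*

$$\min_\theta\frac1T\sum_tf_\theta(S_t)\ \le\ \min_\theta f_\theta\Big(\bigcup_tS_t\Big)\ \le\ \alpha\,\mathrm{OPT}-L^2.$$

*Proof.* Take the disjoint union of one path of each type, with $9L^3$ nodes each, and a star on $8L^2$ nodes. The edges of the star point outward and have feature $0$. Its center shows that $\mathrm{OPT}\ge8L^2$, so $\alpha\,\mathrm{OPT}\ge5L^2$.

Consider any convex combination of the $f_\theta$. By Lemma 4(a), some path is surely live under hyperparameters of total weight at least $1/L$. Its first node has weighted influence at least $9L^2$, more than any node of the star. So HIRO only selects nodes on paths. Since $T<L$, the path of some type $i$ receives no seed. By Lemma 4(b), $f_{\theta^{(i)}}(\bigcup_tS_t)\le4LT\le4L^2$. ∎

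For fixed $d,B,\epsilon,\delta$, the proof of KKS takes $T=O(\log n)$. At this size, changing the algorithm does not help.

**Theorem 2.** *Fix $C\ge1$ and $\epsilon\in(0,1)$. Suppose a randomized polynomial-time algorithm, on every instance of the model above, returns with probability at least $2/3$ a list of $T\le C\ln n$ sets of size at most $k$ such that*

$$\min_\theta\frac1T\sum_tf_\theta(S_t)\ge\alpha\,\mathrm{OPT}-2\epsilon.$$

*Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The proof, in Appendix B, encodes set cover so that each element is covered by nearly an $\alpha$ fraction of the list. Sampling from so short a list without replacement then beats the logarithmic threshold for set cover. The theorem makes no claim about longer lists.

## 6 Conclusion

The guarantee of KKS needs neither a repeated game nor an adaptive choice of seeds. Independent draws from a distribution over nodes meet every reverse reachable set with at least $1-1/e$ times its relaxed value. It is therefore enough to choose that distribution once, by a linear program that contains all the models.

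## References

- Ageev, A. A. and Sviridenko, M. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.* 8, 2004.
- Althöfer, I. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.* 199, 1994.
- Becker, R., D'Angelo, G., Ghobadi, S., and Gilbert, H. Fairness in influence maximization through randomization. *AAAI*, 2021. arXiv:2010.03438.
- Borgs, C., Brautbar, M., Chayes, J., and Lucier, B. Maximizing social influence in nearly optimal time. *SODA*, 2014. arXiv:1212.0884.
- Chen, R., Lucier, B., Singer, Y., and Syrgkanis, V. Robust optimization for non-convex objectives. *NIPS*, 2017. arXiv:1707.01047.
- Chen, W., Lin, T., Tan, Z., Zhao, M., and Zhou, X. Robust influence maximization. *KDD*, 2016. arXiv:1601.06551.
- Dinur, I. and Steurer, D. Analytical approach to parallel repetition. *STOC*, 2014. arXiv:1305.1979.
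- Freund, Y. and Schapire, R. E. Adaptive game playing using multiplicative weights. *Games Econ. Behav.* 29, 1999.
- Goemans, M. X. and Williamson, D. P. New 3/4-approximation algorithms for the maximum satisfiability problem. *SIAM J. Discrete Math.* 7, 1994.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
- Kalimeris, D., Kaplun, G., and Singer, Y. Robust influence maximization for hyperparametric models. *ICML*, 2019. arXiv:1903.03746.
- Karimi, M. R., Lucic, M., Hassani, H., and Krause, A. Stochastic submodular maximization: the case of coverage functions. *NIPS*, 2017. arXiv:1711.01566.
- Kempe, D., Kleinberg, J., and Tardos, É. Maximizing the spread of influence through a social network. *KDD*, 2003.
- Khachiyan, L. G. A polynomial algorithm in linear programming. *Dokl. Akad. Nauk SSSR* 244, 1979.
- Krause, A., Roper, A., and Golovin, D. Randomized sensing in adversarial environments. *IJCAI*, 2011.
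- Lipton, R. J. and Young, N. E. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.
- Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions I. *Math. Program.* 14, 1978.
- Saha, A., Cautis, B., Xiao, X., and Lakshmanan, L. V. S. Hyperparametric robust and dynamic influence maximization. *AAAI*, 2025. arXiv:2412.11827.
- Wilder, B. Equilibrium computation and robust optimization in zero sum games with submodular structure. *AAAI*, 2018. arXiv:1710.00996.

## A Supplementary Proofs

Theorem 1 depends on neither part of this appendix.

### A.1 Step 2 without a general solver

The textbook subgradient method suffices. The function $F$ is a minimum of affine functions with gradients in $[0,k]^n$, and evaluating $F(q)$ identifies one that is tight at $q$. Let $u$ be its gradient and put $a=\epsilon/2$. Let $q'$ be the Euclidean projection of $q+\frac{a}{nk^2}u$ onto the simplex, which can be computed by sorting.

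Let $\bar q$ maximize $F$. If $F(q)<F(\bar q)-a$, then $u^\top(\bar q-q)>a$. Projection does not increase the distance to $\bar q$, so

$$\|q'-\bar q\|_2^2<\|q-\bar q\|_2^2-\frac{2a^2}{nk^2}+\frac{a^2}{nk^2}=\|q-\bar q\|_2^2-\frac{a^2}{nk^2}.$$

The squared distance starts at no more than $2$. Hence the best of the first $\lceil8nk^2/\epsilon^2\rceil+1$ iterates is within $\epsilon/2$ of the maximum.

### A.2 The guarantee for HIRO itself

This is the argument of KKS on the scale of $g_\theta$. We write out the results of Nemhauser et al. (1978), Freund & Schapire (1999), and Chen et al. (2017) on which it rests. As in KKS, HIRO is given exact influence values.

Sample $l'=\lceil l\ln(l/\delta)\rceil$ uniform points of $\Theta$, with normalized influence functions $g_1,\dots,g_{l'}$. Every cube $C_i$ receives a point, except with probability $l(1-1/l)^{l'}\le\delta$. By Lemma 1, each $g_\theta$ is then uniformly within $\epsilon/2$ of a sampled function.

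Use learning rate $\epsilon$ and $T=\lceil\epsilon^{-2}\ln(2l')\rceil$ rounds, which is $\tilde O(d(\log n+\log\log\frac1\delta)/\epsilon^2)$. In round $t$ the weights are $w_i=\exp(-\epsilon\sum_{t'<t}g_i(S_{t'}))$, with sum $W_t$. The set $S_t$ is the greedy solution for $u=\sum_iw_ig_i/W_t$.

By (1), $u(S)=\mathbb P[S\cap R\ne\emptyset]$ for a random set $R$. If $R$ meets $S^\star$ but not $S$, then adding some $v\in S^\star$ to $S$ makes it meet $R$. Therefore

$$\tau-u(S)\le u(S^\star)-u(S)\le\sum_{v\in S^\star}\big(u(S\cup\{v\})-u(S)\big).$$

Each greedy step thus gains at least $(\tau-u(S))/k$. By induction, $u(S_t)\ge(1-(1-1/k)^k)\tau\ge\alpha\tau$.

Since $\exp(-\epsilon x)\le1-(\epsilon-\epsilon^2/2)x$ on $[0,1]$, we obtain $W_{t+1}\le W_t\exp(-(\epsilon-\epsilon^2/2)\alpha\tau)$. A second induction gives, for every $i$,

$$\exp\Big(-\epsilon\sum_tg_i(S_t)\Big)\le W_{T+1}\le l'\exp\big(-T(\epsilon-\epsilon^2/2)\alpha\tau\big).$$

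Taking logarithms, $\frac1T\sum_tg_i(S_t)\ge\alpha\tau-\epsilon/2-\frac{\ln l'}{\epsilon T}\ge\alpha\tau-3\epsilon/2$. Passing to an arbitrary $\theta$ costs another $\epsilon/2$. ∎

## B Proof of Theorem 2

We use Corollary 1.5 of Dinur & Steurer (2014): for every $c>0$, it is NP-hard to approximate set cover within $(1-c)\ln Z$, where $Z$ is the size of the instance.

Take an instance of large size $Z$, with universe $[L]$, where $2\le L\le Z$, and with at most $Z$ sets. Let $k$ be the size of a minimum cover. We may treat $k$ as known, since we can try every value and keep the smallest cover found.

**The graph.** Put $M=Z^3$. For each element $i$, create $M$ disjoint paths of type $i$, with $M$ nodes each. For each set $A$, create a node with an edge of feature $0$ to the first node of every path whose type lies in $A$. Then $n\le Z^8$. Say that $S$ *covers* $i$ if it contains the node of a set containing $i$.

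**Every element is covered often.** By Lemma 4(a), a minimum cover shows that $\mathrm{OPT}\ge M^2$. Now let $|S|\le k$ and consider $\theta^{(i)}$. The contributions to the influence of $S$ are bounded as follows.

- Set nodes contribute at most $k$.
- Paths containing a seed contribute at most $kM$.
- The remaining paths of types other than $i$ contribute at most $LM\cdot4L$, by Lemma 4(b).
- The remaining paths of type $i$ contribute at most $M^2$, and nothing unless $S$ covers $i$.

Thus $f_{\theta^{(i)}}(S)\le M^2(\mathbf 1[S\text{ covers }i]+6/Z)$. When the assumed algorithm succeeds, each element is therefore missed by at most $\beta T$ of the $T$ returned sets, where $\beta=1/\mathrm e+7/Z<1/2$.

**Extracting a small cover.** Put $K=8C$, so that $T\le K\ln Z$. Let $c=1/(4K)$ and $r=\lfloor(1-c)\ln Z\rfloor$. If $T\le r$, take the whole list, which covers every element. Otherwise choose $r$ of its entries uniformly without replacement.

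Suppose an element is missed by $b\le\beta T$ entries. If $b<r$, it is certainly covered. If $b\ge r$, then $1-j/b\le1-2j/T\le(1-j/T)^2$ for $0\le j<r$, so the element stays uncovered with probability

$$\prod_{j=0}^{r-1}\frac{b-j}{T-j}\ \le\ \prod_{j=0}^{r-1}\beta\Big(1-\frac jT\Big)\ \le\ \beta^r\exp\Big(-\frac{r(r-1)}{2T}\Big).$$

Summing over at most $Z$ elements, the failure probability is $O\big(Z^{\,c-(1-c)^2/(2K)}\big)$. This tends to zero because $(1-c)^2>1/2$.

With probability at least $2/3-o(1)$, the set nodes in the chosen entries therefore form a cover of size at most $rk\le(1-c)k\ln Z$. Covers can be checked efficiently, so repetition amplifies this probability. The result of Dinur and Steurer now gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
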